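# ON THE OPTIMALITY OF TIC AND RIC UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi's criterion TIC and Shibata's extension RIC are usually derived by expanding the log likelihood between the estimate and its limit. We justify them without this expansion. The observations are independent, the log likelihood is concave, and the penalties are convex and smooth. The main conditions are local: low leverage, a Bernstein inequality, and a nearly constant Hessian close to the estimate. Under them, TIC, RIC and leave-one-out cross validation approximate the realized Kullback–Leibler loss up to a common constant, uniformly over $M$ models and $k$ penalty weights.

Put $\omega=\log M+(k+1)\log n$. We deduce that the criteria are asymptotically optimal in misspecified generalized linear regression with exponential tails, and in log-linear estimation of a density bounded above and below, when the penalties are quadratic and the best loss dominates $\omega$. The comparison is among candidates with bounded fits, leverages $o(\omega^{-3})$, and a spectral property which is automatic without penalty. Balanced nested designs may thus have $o(n/\log^3 n)$ parameters. With a number proportional to $n$, no procedure is optimal for all heteroscedastic normal observations. For regression with finitely many arbitrary convex penalties, $K$-fold cross validation is shown to be optimal under a stronger lower bound on the loss.

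*Keywords*

Model selection, information criterion, penalized likelihood, cross validation, asymptotic optimality.

## 1. INTRODUCTION

A criterion for comparing models is useful if the model it prefers is in fact a good one. Approximate unbiasedness does not guarantee this. The criterion is minimized over many candidates, so its random error must be controlled for all of them at once, and on the scale of their losses.

For linear regression such a theory exists [14, 10, 11]. Shibata [15, Section 5.2] expected Takeuchi's criterion [18] to be optimal in the same sense under Kullback–Leibler loss, even if the model has the wrong distributional shape. In Section 4 of that paper he introduced RIC to select a model together with the weight of a penalty, and left open the case of several penalties.

The obstacle lies in the derivation of the criteria. With $p$ parameters, the estimate is about $\sqrt p$ standard errors away from its limit, and the log likelihood is treated as quadratic over this distance. In a regression with leverages $p/n$, a step of that length can change a linear predictor by $p/\sqrt n$. The direct argument therefore needs $p^2/n\to0$.

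We take another route. The sample is split at random into so many groups that deleting one moves the estimate by only a logarithmic number of standard errors. Over this short distance the log likelihood is nearly quadratic, and Takeuchi's trace measures the effect of the deletions. Yet each group is large enough to serve as a test sample. The splitting occurs only in the proof, and the limit of the estimate is never used.

Section 2 states the general approximation, and Section 3 proves it. Section 4 establishes the expected optimality, with several quadratic penalties, for three classes of models under explicit restrictions on the candidates. Section 5 treats high leverage and rough penalties. Earlier work is compared in Section 6.

## 2. CRITERIA AND REGULAR CANDIDATES

Let $y_1,\dots,y_n$, $n\ge3$, be independent, with possibly different distributions. There are $M$ models. In each, $\theta$ ranges over a Euclidean space of arbitrary dimension, and
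$$\ell_i(\theta)=-\log f_i(y_i;\theta)$$
is convex and twice continuously differentiable. Each model has $k\ge0$ nonrandom penalties $P_1,\dots,P_k$ with the same two properties.

A *candidate* is a model together with weights $\lambda_j\in\{0\}\cup[e^{-n},e^n]$. Its estimate $\hat\theta$ minimizes
$$F(\theta)=\sum_i\ell_i(\theta)+\sum_j\lambda_jP_j(\theta).$$
Put $u_i=\nabla\ell_i(\hat\theta)$, $\bar u=n^{-1}\sum u_i$, and
$$\hat I=\sum_i(u_i-\bar u)(u_i-\bar u)',\qquad \hat J=\nabla^2F(\hat\theta).$$
With the penalty shared equally among the observations, Shibata's criterion is
$$\mathrm{RIC}=2\sum_i\ell_i(\hat\theta)+2\,\mathrm{tr}(\hat I\hat J^{-1}).$$
For $\lambda=0$ it is TIC. The cross validation criterion is $\mathrm{CV}=2\sum_i\ell_i(\hat\theta(-i))$, where $\hat\theta(-i)$ minimizes $F-\ell_i$.

To define the loss, fix nonrandom reference densities $f_i^*$ common to all models, and write $\ell_i^*=-\log f_i^*(y_i)$. Let
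$$L_i(\theta)=\mathrm E\{\ell_i(\theta)-\ell_i^*\},\qquad L=\sum_iL_i(\hat\theta),$$
where $\theta$ is held fixed in the expectation. If the $f_i^*$ are the true densities, $L$ is the Kullback–Leibler information number. Otherwise it is that number minus a nonnegative constant. When the distributional shape is wrong we subtract the unavoidable part, which makes a statement of optimality stronger.

Write $\|v\|^2=v'\hat Jv$ and $\|u\|_*^2=u'\hat J^{-1}u$, and let $|\cdot|$ denote the Euclidean or operator norm. Define
$$\omega=\log M+(k+1)\log n,\qquad s=\max_i\|u_i\|_*,$$
$$t=\sum_i\|u_i\|_*^2,\qquad T=t+\Big\|\sum_iu_i\Big\|_*^2 .$$
For $\lambda=0$, $T$ is Takeuchi's trace, the effective number of parameters.

Fix $\kappa\ge1$ and $\delta>0$, and consider the ellipsoid
$$U=\{\theta:\|\theta-\hat\theta\|\le r\},\qquad r=\omega(1+s)/\delta^2 .$$
A candidate is called *regular* if $\hat\theta$ exists, $\hat J$ is positive definite, and the following hold.

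**A1.** On $U$, $(1-\delta)\hat J\le\nabla^2F(\theta)\le(1+\delta)\hat J$.

**A2.** $U$ lies in the nonrandom set $\Theta$ of those $\theta$ for which, for all $i$, $L_i(\theta)$ is finite and
$$\log\mathrm E\exp[a\{\ell_i(\theta)-\ell_i^*-L_i(\theta)\}]\le\kappa a^2L_i(\theta),\qquad |a|\le1/\kappa .$$
In particular $L_i\ge0$ on $U$.

**A3.** There are nonnegative definite matrices $B_i$, possibly random, such that on $U$
$$\nabla^2\ell_i(\theta)\le B_i,\qquad \{L_i(\theta)^{1/2}-L_i(\hat\theta)^{1/2}\}^2\le(\theta-\hat\theta)'B_i(\theta-\hat\theta),$$
and such that $\sum B_i\le\kappa\hat J$ and $\mathrm{tr}(B_i\hat J^{-1})\le\delta^2/\omega$.

**A4.** $\sum_j\lambda_j\|\nabla P_j(\hat\theta)\|_*\le n^3$.

A2 is a Bernstein condition, A3 says that no observation has high leverage, and A4 serves only to discretize $\lambda$. The essential point is that for bounded $s$ the radius $r$ does not grow with the dimension.

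**Theorem 2.1**

*There are $\delta_0>0$ and $C$, depending only on $\kappa$, with the following property. If $1/n\le\delta\le\delta_0$, then with probability at least $1-1/n$ every regular candidate satisfies*
$$\Big|\tfrac12\mathrm{RIC}-\sum_i\ell_i^*-L\Big|\le C\delta(L+T)+C\omega/\delta^3,\tag{2.1}$$
$$|\mathrm{CV}-\mathrm{RIC}|\le C\delta T.\tag{2.2}$$

Since $\sum\ell_i^*$ is common to all candidates, comparison of two candidates gives the following, after $\delta_0$ is decreased if necessary.

**Corollary 2.2**

*On the same event, let $\mathcal A$ be any set, possibly depending on the data, of regular candidates with $T\le\kappa(L+\omega)$. If $\hat\alpha$ minimizes RIC or CV over $\mathcal A$, exactly or to within $\omega$, then*
$$L(\hat\alpha)\le(1+C\delta)\inf_{\alpha\in\mathcal A}L(\alpha)+C\omega/\delta^3.\tag{2.3}$$

## 3. EQUIVALENCE BETWEEN THE CRITERIA AND THE LOSS

In this section we prove Theorem 2.1. The constant $C$ may change from line to line, and $\delta_0$ is taken small enough. We use two known inequalities.

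If $\xi_i$ are independent centered Euclidean vectors with $|\xi_i|\le b$ and $\sum\mathrm E|\xi_i|^2\le\sigma^2$, then [12]
$$\mathrm P\Big(\Big|\sum\xi_i\Big|>z\Big)\le2\exp\{-z^2/(2\sigma^2+2bz/3)\}.\tag{3.1}$$
If $Y_i$ are independent nonnegative definite $d\times d$ matrices with $|Y_i|\le b$ and $|\sum\mathrm EY_i|\le\mu$, then [19, Theorem 1.1]
$$\mathrm P\Big(\Big|\sum Y_i\Big|\ge z\Big)\le d\,(e\mu/z)^{z/b},\qquad z\ge\mu.\tag{3.2}$$

A subscript $V\subset\{1,\dots,n\}$ denotes summation over $V$, as in $u_V$, $B_V$ and $L_V(\theta)$.

### 3.1. Test samples

For each $K<n$, form a partition $\Pi_K$ by assigning the indices independently and uniformly to $K$ groups, independently of the data. Let $\Pi_n$ be the partition into single points. Altogether there are at most $n^2$ groups.

Call $\lambda^\circ$ a *grid point* if each coordinate is zero or has its logarithm in $n^{-4}\mathbb Z\cap[-n,n]$. There are at most $n^{6k}$ grid points. Every $\lambda$ has a grid neighbor with
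$$|\lambda_j^\circ-\lambda_j|\le2n^{-4}\lambda_j\quad\text{for all }j.\tag{3.3}$$

For a model, a grid point and a group $V$, put
$$G(\theta)=\sum_{i\notin V}\ell_i(\theta)+\sum_j\lambda_j^\circ P_j(\theta).$$
Whenever $G$ has a unique minimizer $\theta^V$ and it lies in $\Theta$, define
$$Z_V=\sum_{i\in V}\{\ell_i(\theta^V)-\ell_i^*-L_i(\theta^V)\}.$$
Condition on the partitions and on the observations outside $V$. Then $\theta^V$ is fixed. The inequality in A2 with $a=\pm\delta$ and Markov's inequality show that
$$|Z_V|\le\kappa\delta L_V(\theta^V)+6\omega/\delta\tag{3.4}$$
fails with probability at most $2e^{-6\omega}$.

Let $\mathcal E$ be the event that (3.4) holds for all models, grid points and groups for which $Z_V$ is defined. Then
$$\mathrm P(\mathcal E^c)\le2Mn^{6k+2}e^{-6\omega}\le1/(2n).$$
By Markov's inequality again, the data satisfy
$$\mathrm P(\mathcal E\mid y_1,\dots,y_n)\ge1/2\tag{3.5}$$
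with probability at least $1-1/n$. This is the event of the theorem.

From now on we fix such data and one regular candidate. We use coordinates in which $\hat J=I$, so that both norms of Section 2 are Euclidean.

### 3.2. Choice of the partition

Put
$$K=\lceil\delta^{-2}+\delta^2T/\omega\rceil,\qquad \Pi=\Pi_{\min(K,n)} .$$

**Lemma 3.1**

*With conditional probability greater than $1/2$,*
$$|u_V|\le5\delta r,\qquad |B_V|\le9\kappa\delta^2\tag{3.6}$$
*for all $V\in\Pi$, and*
$$\Big|\sum_{V\in\Pi}|u_V|^2-t\Big|\le5\delta T.\tag{3.7}$$

*Proof.* For the partition into single points these statements always hold. Suppose $K<n$.

For one group, $|\mathrm Eu_V|\le\sqrt T/K\le\omega/\delta$. Apply (3.1) to $(1_{\{i\in V\}}-1/K)u_i$ with
$$b=s,\qquad \sigma^2=\omega/\delta^2\ge T/K,\qquad z=4\omega(1/\delta+s).$$
The bound is at most $2e^{-3\omega}\le2n^{-3}$, and $z+\omega/\delta\le5\delta r$. So the first part of (3.6) fails for some group with probability at most $2n^{-2}$.

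Let $Q$ project on the eigenvectors of $\sum B_i$ whose eigenvalues exceed $\delta^2$. Since $\mathrm{tr}\sum B_i\le n\delta^2$, its rank is at most $n$. Splitting $B_V=B_V^{1/2}\{Q+(I-Q)\}B_V^{1/2}$ gives
$$|B_V|\le|QB_VQ|+|(I-Q)B_V(I-Q)|\le|QB_VQ|+\delta^2 .$$
Apply (3.2) to $1_{\{i\in V\}}QB_iQ$ on the range of $Q$, with $b=\delta^2/\omega$, $\mu=\kappa\delta^2$ and $z=e^2\mu$. The bound is at most $ne^{-7\omega}\le n^{-6}$. So the second part of (3.6) fails for some group with probability at most $n^{-5}$.

Finally,
$$\sum_{V\in\Pi}|u_V|^2-t=2\sum_{i<j}1_{\{i,j\text{ in the same group}\}}\,u_i'u_j .$$
The indicators are pairwise independent with mean $1/K$. Hence the mean of this sum is at most $T/K\le\delta^2T$ in absolute value, and its variance is at most $2t^2/K\le2\delta^2T^2$. By Chebyshev's inequality, (3.7) fails with probability at most $1/8$.

The three probabilities add up to less than $1/2$. ∎

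### 3.3. Deleting a group

In the next lemma $\lambda^\circ$ is either the grid neighbor of $\lambda$ or $\lambda$ itself. Put $q=\sum_j(\lambda_j^\circ-\lambda_j)\nabla P_j(\hat\theta)$. By A4 and (3.3), $|q|\le2/n\le2\delta$.

**Lemma 3.2**

*If $V$ satisfies (3.6), then $G$ has a unique minimizer $\theta^V$, which lies in $U$. With $d_V=\delta|u_V|^2+|q|^2/\delta$,*
$$\Big|\sum_{i\in V}\{\ell_i(\theta^V)-\ell_i(\hat\theta)\}-|u_V|^2\Big|\le Cd_V,\tag{3.8}$$
$$|L_V(\theta^V)-L_V(\hat\theta)|\le\delta L_V(\hat\theta)+Cd_V.\tag{3.9}$$

*Proof.* By convexity, $0\le\sum\lambda_j\nabla^2P_j\le\nabla^2F$. Thus A1, A3 and (3.3) give, on $U$,
$$|\nabla^2G-I|\le\delta+9\kappa\delta^2+4n^{-4}\le3\delta .$$
Also $\nabla G(\hat\theta)=q-u_V$ has norm at most $7\delta r$. On the boundary of $U$ we therefore have
$$G-G(\hat\theta)\ge r^2/4-7\delta r^2>0 .$$
So $G$ has a minimum in the interior of $U$. It is the unique global minimum, because $G$ is convex everywhere and strictly convex on $U$.

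Put $v=\theta^V-\hat\theta$. Integrating the Hessian along the segment gives $Av=u_V-q$ for a matrix with $|A-I|\le3\delta$. Hence
$$|v|\le2(|u_V|+|q|),\qquad |v-u_V|\le C(\delta|u_V|+|q|).$$
The sum in (3.8) lies between $u_V'v$ and $u_V'v+v'B_Vv/2$. Since $|u_V||q|\le d_V$, this proves (3.8).

For real $a,b$ we have $|a^2-b^2|\le\delta b^2+2(a-b)^2/\delta$. By A3, the left side of (3.9) is therefore at most
$$\delta L_V(\hat\theta)+2v'B_Vv/\delta\le\delta L_V(\hat\theta)+18\kappa\delta|v|^2 ,$$
which proves (3.9). ∎

### 3.4. Completion of the proof

By (3.5) and Lemma 3.1, some realization of the partitions satisfies $\mathcal E$, (3.6) and (3.7) together. Fix it, and let $\lambda^\circ$ be the grid neighbor of $\lambda$. Each $\theta^V$ lies in $U\subset\Theta$, so (3.4) applies.

We have the identity
$$\begin{aligned}
\sum_i\{\ell_i(\hat\theta)-\ell_i^*\}+t-L
={}&\sum_{V\in\Pi}Z_V+\sum_{V\in\Pi}\{L_V(\theta^V)-L_V(\hat\theta)\}\\
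&-\sum_{V\in\Pi}\Big[\sum_{i\in V}\{\ell_i(\theta^V)-\ell_i(\hat\theta)\}-|u_V|^2\Big]\\
&+\Big(t-\sum_{V\in\Pi}|u_V|^2\Big).
\end{aligned}$$
By (3.7), $\sum_Vd_V\le2\delta T+4\delta K$. Inserting (3.4) and (3.7)–(3.9) bounds the right side in absolute value by
$$C\delta(L+T)+CK\omega/\delta\le C\delta(L+T)+C\omega/\delta^3 .$$
Moreover $\mathrm{tr}(\hat I\hat J^{-1})=t-|\sum u_i|^2/n$ differs from $t$ by at most $\delta T$. This proves (2.1).

Single points always satisfy (3.6). Apply (3.8) to them with $\lambda^\circ=\lambda$, so that $q=0$. Summation gives $|\tfrac12\mathrm{CV}-\sum\ell_i(\hat\theta)-t|\le C\delta t$, and (2.2) follows. ∎

## 4. OPTIMALITY

We now verify the conditions of Corollary 2.2 in three classes of models. In this section $k\le n$ and $P_j(\theta)=\theta'S_j\theta/2$. The matrices $S_j$ are nonnegative definite and need not commute. Put $S=\sum\lambda_jS_j$, and fix a constant $R$.

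**Example 4.1 (Generalized linear regression)**

Each model has a nonrandom design matrix $X$ with rows $x_i'$, and $\ell_i(\theta)=\rho(y_i,x_i'\theta)$. The function $\rho(y,\eta)$ is common to all models. It is convex and three times continuously differentiable in $\eta$, with
$$1/\kappa\le\rho''\le\kappa,\qquad|\rho'''|\le\kappa\qquad\text{for }|\eta|\le R+1 .$$
We assume that for some $|\eta_i^*|\le R$, the variables $\varepsilon_i=-\rho'(y_i,\eta_i^*)$ satisfy
$$\mathrm E\varepsilon_i=0,\qquad \mathrm E\varepsilon_i^2\ge1/\kappa,\qquad \mathrm E\exp(|\varepsilon_i|/\kappa)\le2 .$$
The reference is $\ell_i^*=\rho(y_i,\eta_i^*)$, the best member of the family for the $i$th observation.

This covers logistic, probit and Poisson models. The $\eta_i^*$ need not be related to the covariates, and the $y_i$ need not follow the family. Put
$$J_0=X'X+S,\qquad H=XJ_0^{-1}X',\qquad h=\max_iH_{ii}.$$
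A fit is called *bounded* if $\max_i|x_i'\hat\theta|\le R$.

**Example 4.2 (Least squares)**

Take $\rho=(y-\eta)^2/2$, up to a constant, and $\eta_i^*=\mathrm Ey_i$. Here we assume $|\eta_i^*|\le n$, $\mathrm E\varepsilon_i^2\ge1/\kappa$ and $\mathrm E\exp(\varepsilon_i^2/\kappa)\le2$. The quantities $J_0,H,h$ are as above, and every fit counts as bounded. The loss is half the squared error.

**Example 4.3 (Density estimation)**

The $y_i$ have a common density $g$ with respect to a probability measure $\nu$, with $|\log g|\le R$, and $f_i^*=g$. A model is $f_\theta\propto\exp(\theta'\phi)$, where the components of $\phi$ are bounded, centered and orthonormal under $\nu$. Put
$$J_0=nI+S,\qquad H=nJ_0^{-1},\qquad h=\sup_y\phi(y)'J_0^{-1}\phi(y).$$
A fit is bounded if $|\log f_{\hat\theta}|\le R$.

In each example, call a candidate *eligible* if $J_0$ is nonsingular, the fit exists and is bounded, and
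$$\mathrm{tr}H\le\kappa(\mathrm{tr}H^2+\omega).\tag{4.1}$$
Eligibility can be checked from the data. Condition (4.1) always holds for $\lambda=0$. With a suitable $\kappa$, it also holds uniformly in $a>0$ when the eigenvalues of $H$ are comparable to $(1+aj^\gamma)^{-1}$ for a fixed $\gamma>1$, as is typical of splines.

**Theorem 4.1**

*In each example there are $\delta_0>0$ and $C$, depending only on $\kappa$ and $R$, with the following property. If $1/n\le\delta\le\delta_0$, then with probability at least $1-C/n$, inequality (2.3) holds for RIC and for CV on every set $\mathcal A$ of eligible candidates with $h\le\delta^7/\omega^3$.*

*In particular, let $\mathcal A_n$ be sets of eligible candidates with $h\le h_n$. If $h_n\omega^3\to0$ and $\inf_{\mathcal A_n}L/\omega\to\infty$ in probability, then*
$$L(\hat\alpha)\Big/\inf_{\alpha\in\mathcal A_n}L(\alpha)\longrightarrow1\quad\text{in probability}.$$

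For nested regression models with at most $p$ parameters and leverages $O(p/n)$, the leverage condition for TIC holds when $p=o(n/\log^3n)$. With penalties, the number of parameters may exceed $n$.

The proof needs one more concentration result. Write $\|Z\|_{\psi_1}=\inf\{c:\mathrm Ee^{|Z|/c}\le2\}$.

**Lemma 4.2**

*Let $\xi_1,\dots,\xi_n$ be independent centered vectors with $\|\xi_i\|_{\psi_1}\le C_0\omega^{-3/2}$ and $|\sum\mathrm{Cov}\,\xi_i|\le C_0$. Put $v=\sum\mathrm E|\xi_i|^2$. For any fixed vector $b$, with probability at least $1-6e^{-7\omega}$,*
$$\Big|\sum\xi_i\Big|^2\le C(v+\omega),\qquad v\le C\Big(\Big|\sum\xi_i-b\Big|^2+\omega\Big),$$
*where $C$ depends only on $C_0$.*

*Proof.* For $Z=|\sum\xi_i|$, Adamczak [1, Theorem 4] bounds each of $\mathrm P(Z\ge\frac32\mathrm EZ+z)$ and $\mathrm P(Z\le\frac12\mathrm EZ-z)$ by
$$\exp(-z^2/3\sigma^2)+3\exp(-cz/m).$$
Here $\sigma^2=|\sum\mathrm{Cov}\,\xi_i|$, $m=\|\max_i|\xi_i|\|_{\psi_1}$, and $c>0$ is absolute. In our case $m\le C\omega^{-3/2}\log n\le C\omega^{-1/2}$. For $z=C\sqrt\omega$ the bound is at most $4e^{-14\omega}$. Since $\mathrm EZ\le\sqrt v$, the first assertion follows.

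Apply the same result to $\tilde Z=|\sum(\xi_i-\tilde\xi_i)|$, with independent copies $\tilde\xi_i$. Integrating the upper tail gives $2v=\mathrm E\tilde Z^2\le C\{(\mathrm E\tilde Z)^2+1\}$. The lower tail and the inequality
$$\mathrm P\Big(\Big|\sum\xi_i-b\Big|\le a\Big)^2\le\mathrm P(\tilde Z\le2a)$$
now give the second assertion. ∎

*Proof of Theorem 4.1.* We show that, with probability at least $1-C/n$, all eligible candidates with $h\le\delta^7/\omega^3$ are regular and satisfy $T\le C(L+\omega)$. Corollary 2.2, with a larger value of $\kappa$, then gives the first assertion. The second follows by taking $\delta$ fixed and arbitrarily small.

*Step 1. Regularity in regression.* We may assume $\max|\varepsilon_i|\le C\log n$. Regard $L_i$ as a function of $\eta$. For $|\eta|\le R+1$, or for all $\eta$ in Example 4.2,
$$(\eta-\eta_i^*)^2/(2\kappa)\le L_i\le\kappa(\eta-\eta_i^*)^2/2,\qquad |L_i'|\le\kappa|\eta-\eta_i^*|.\tag{4.2}$$
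So $L_i^{1/2}$ is Lipschitz there.

In Example 4.1 the centered variable in A2 has $\psi_1$ norm at most $C|\eta-\eta_i^*|$, which is bounded. In Example 4.2 it equals the sub-Gaussian variable $-\varepsilon_i(\eta-\eta_i^*)$. In both cases (4.2) gives the inequality in A2 on the stated range.

For a bounded fit, $J_0/\kappa\le\hat J\le\kappa J_0$, and hence $\|x_i\|_*^2\le\kappa H_{ii}$. In Example 4.1 this gives $s\le C\sqrt h\log n\le C$. Therefore, on $U$,
$$|x_i'(\theta-\hat\theta)|\le C\sqrt h\,r\le C\delta^{3/2}.$$
The predictors stay in the stated range, and the bound on $\rho'''$ gives A1. In Example 4.2 the Hessian is constant. A3 holds with $B_i=Cx_ix_i'$.

Since $\lambda_jS_j\le\hat J$, the sum in A4 is at most $(k\,\hat\theta'S\hat\theta)^{1/2}$. Write $\hat\eta=X\hat\theta$. The likelihood equation gives
$$\hat\theta'S\hat\theta=-\sum\hat\eta_i\rho'(y_i,\hat\eta_i).$$
This is at most $Cn\log n$ in Example 4.1, and at most $\sum y_i^2/4\le Cn^3$ in Example 4.2. As $n\ge1/\delta_0$, A4 follows.

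*Step 2. The bound on $T$ in regression.* Put $\Delta=\hat\eta-\eta^*$, so that $|\Delta|^2\le2\kappa L$. The vector of derivatives $\rho'(y_i,\hat\eta_i)$ equals $W\Delta-\varepsilon$, where $W$ is diagonal and $|W|\le\kappa$. Since $0\le H\le I$,
$$T\le C\Big(\sum H_{ii}\varepsilon_i^2+\varepsilon'H\varepsilon+L\Big).\tag{4.3}$$
The likelihood equation implies $\hat\eta=H(\hat\eta+\varepsilon-W\Delta)$. Hence
$$|H\varepsilon-(I-H)\eta^*|^2=|(I-H+HW)\Delta|^2\le CL.\tag{4.4}$$

Apply Lemma 4.2 to $\xi_i=\varepsilon_i\Gamma e_i$, where $e_i$ are the coordinate vectors and $\Gamma$ is $\mathrm{diag}(H_{ii}^{1/2})$, $H^{1/2}$ or $H$. Do so for every grid candidate with nonsingular $J_0$ and $h\le\omega^{-3}$. There are at most $e^{6\omega}$ of them. With probability at least $1-C/n$, they all satisfy
$$\begin{gathered}
\sum H_{ii}\varepsilon_i^2+\varepsilon'H\varepsilon\le C(\mathrm{tr}H+\omega),\\
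\mathrm{tr}H^2\le C\{|H\varepsilon-(I-H)\eta^*|^2+\omega\}.
\end{gathered}\tag{4.5}$$

By (3.3), the matrix $H^\circ$ of a grid neighbor lies between $(1-3n^{-4})H$ and $(1+3n^{-4})H$. Consequently
$$|(H^\circ-H)w|\le3n^{-4}|H^{1/2}w|\quad\text{for all }w.\tag{4.6}$$
Taking $w=\varepsilon+\eta^*$, whose norm is at most $Cn^{3/2}$, extends (4.5) from the grid to all the candidates considered.

Now (4.1), (4.4) and (4.5) give $\mathrm{tr}H\le C(L+\omega)$. Then (4.3) and (4.5) give $T\le C(L+\omega)$.

*Step 3. Density estimation.* Here $\nabla^2\ell_i=\mathrm{Cov}_\theta\,\phi$. A variance is a minimum of mean squares, so covariances under two densities are comparable with the same factors as the densities. For a bounded fit it follows that $J_0/C\le\hat J\le CJ_0$ and $s\le C\sqrt h$. On $U$,
$$|\log f_\theta-\log f_{\hat\theta}|\le C\sqrt h\,r\le C\delta^{3/2},$$
which gives A1.

All these densities have bounded logarithms. Thus $L_i(\theta)$ is comparable to both $\int\log^2(g/f_\theta)\,d\nu$ and $\int(f_\theta-g)^2d\nu$. The first comparison gives A2. The second and Bessel's inequality give
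$$|\nabla L_i(\theta)|=|\mathrm E_\theta\phi-\mathrm E_g\phi|\le CL_i(\theta)^{1/2}.$$
Since $\mathrm{tr}J_0^{-1}\le h$, A3 holds with $B_i=CI$.

Let $\bar\phi$ be the sample mean of $\phi$. The likelihood equation is $S\hat\theta=n(\bar\phi-\mathrm E_{\hat\theta}\phi)$. It gives $\hat\theta'S\hat\theta\le2Rn$, and A4 follows as before.

Put $\zeta=\sqrt n(\bar\phi-\mathrm E_g\phi)$ and $\theta^*=\int\phi\log g\,d\nu$. From $u_i=\mathrm E_{\hat\theta}\phi-\phi(y_i)$ and Jensen's inequality,
$$T\le C\Big\{\sum\phi(y_i)'J_0^{-1}\phi(y_i)+\mathrm{tr}H+\zeta'H\zeta+L\Big\}.$$
The likelihood equation also gives
$$H\zeta-\sqrt n(I-H)\theta^*=\sqrt n\,H(\mathrm E_{\hat\theta}\phi-\mathrm E_g\phi)+\sqrt n(I-H)(\hat\theta-\theta^*).$$
By Bessel's inequality the right side has squared norm at most $CL$. These two statements replace (4.3) and (4.4).

The terms $\phi(y_i)'J_0^{-1}\phi(y_i)$ are independent, lie in $[0,h]$, and have total mean at most $C\,\mathrm{tr}H$. By (3.1) their sum is at most $C(\mathrm{tr}H+\omega)$, except with probability $2e^{-7\omega}$. The other analogues of (4.5) follow from Lemma 4.2, applied to
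$$\xi_i=n^{-1/2}\Gamma\{\phi(y_i)-\mathrm E_g\phi\},\qquad \Gamma=H^{1/2}\text{ or }H .$$
To leave the grid, use (4.6) with $w=\zeta+\sqrt n\,\theta^*$, for which $|H^{1/2}w|\le Cn$. As in Step 2, $T\le C(L+\omega)$. ∎

In regression, Step 2 also shows that $|(I-H)\eta^*|^2+\mathrm{tr}H^2\le C(L+\omega)$. The condition on $\inf L$ therefore holds whenever this nonrandom sum of squared bias and variance dominates $\omega$ uniformly over the candidates.

## 5. HIGH LEVERAGE AND ROUGH PENALTIES

### 5.1. High leverage

Shibata [15, (2.8)] observed that Takeuchi's trace counts part of the model error as variance. Theorem 4.1 shows that this is harmless at low leverage. We now show that at high leverage no procedure can separate the two.

Consider least squares in the nested models spanned by the first $j$ columns, $1\le j\le p$, of any $n\times p$ matrix of rank $p$. Let $H_j$ be the projections, $h_i=(H_p)_{ii}$, and $D=\sum h_i^2$. Note that $p^2/n\le D\le p$.

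**Theorem 5.1**

*Suppose that $p\to\infty$ and $D\ge cp$ for a fixed $c>0$, as is the case if $p\ge cn$. For every selection procedure $\hat j$ there are independent normal observations, with $|\mathrm Ey_i|\le2\sqrt p$ and variances in $[1/2,1]$, such that*
$$\mathrm P\{\min_jL(j)\ge p/5\}\to1,$$
$$\liminf\mathrm P\{L(\hat j)\ge(1+c/4)\min_jL(j)\}\ge1/2 .$$

*Proof.* Choose $a$ in the range of $H_p-H_{p-1}$ with $|a|^2=p-D/2$. Let $b_i\sim N(0,h_i/2)$ and $\varepsilon_i\sim N(0,1-h_i/2)$ all be independent. Put $z=b+\varepsilon$ and $y=a+z$.

The same data can be read in two ways. Either the mean is $a$ and the noise is $z$, or, given $b$, the mean is $a+b$ and the noise is $\varepsilon$. The corresponding squared errors are
$$Q_0(j)=|H_jz|^2+|a|^21_{\{j<p\}},$$
$$Q_1(j)=Q_0(j)+|b|^2-2b'H_jz+2b'a\,1_{\{j<p\}} .$$
Each random term is a Gaussian polynomial of degree at most two with variance $O(p)$, so its fourth central moment is $O(p^2)$. A union bound gives, uniformly in $j$,
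$$Q_0(j)=j+(p-D/2)1_{\{j<p\}}+o_P(p),$$
$$Q_1(j)=Q_0(j)+p/2-\sum_ih_i(H_j)_{ii}+o_P(p).$$
The last sum is at most $j$, and it equals $D$ for $j=p$. Up to $o_P(p)$ we thus have
$$\min_j Q_0(j)=p-D/2,\qquad Q_0(p)=p,$$
$$Q_1(p)=3p/2-D,\qquad \min_{j<p}Q_1(j)\ge3p/2-D/2 .$$

If $\mathrm P(\hat j=p)\ge1/2$, the first reading proves the assertion. Otherwise use the second. Outside a set of $b$ of vanishing probability, $|b|^2\le p$ and the approximations hold with conditional probability $1-o(1)$. For at least one such $b$, $\mathrm P(\hat j<p\mid b)\ge1/2-o(1)$. Fixing this $b$ completes the proof. ∎

For balanced nested designs, the range $p=o(n/\log^3n)$ in Theorem 4.1 is therefore the best possible up to the logarithmic factor.

### 5.2. Rough penalties

The definition of RIC needs only two derivatives of the penalty. This is not enough for its validity.

**Example 5.1**

Fit group means by least squares to $p$ groups of $N$ observations, each equal to $\pm1$ with probability $1/2$. Let $n=pN$, with both $p$ and $N$ of larger order than $\log n$.

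Choose a smooth convex $\varphi$ with $\varphi'(z)=z$ and $\varphi''(z)=7$ at every multiple $z$ of $1/(2N)$ in $[-1,1]$. With the penalty $N\sum\varphi(\theta_j)$, the estimate $\hat\theta_j$ is half the $j$th group mean, and $\hat J=8NI$.

The residual sum of squares is $n-3p/4+o_P(p)$, and the trace is at most $p/8$. Hence
$$\mathrm{RIC}-2\sum\ell_i^*\le-p/2+o_P(p),\qquad 2L=p/4+o_P(p).$$
RIC prefers this fit to the model $\theta=0$, whose loss is zero. Here A2 to A4 hold and $T=O_P(p)$, so A1 cannot be omitted from Theorem 2.1.

For rough penalties one can instead carry out the splitting used in the proof. Take Example 4.1 or 4.2 with one design $X$ of rank $p\ge1$. Let $h$ now be the largest diagonal element of the projection on its range.

The candidates are $M$ arbitrary nonrandom convex penalties, which may take the value $+\infty$. Lasso penalties, shape constraints and submodels are all included. Assign the indices independently and uniformly to $K\le n$ groups, and put
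$$\mathrm{CV}_K=2\sum_V\sum_{i\in V}\ell_i(\theta^V),$$
where $\theta^V$ is the penalized estimate computed without $V$. Let $\mathcal A$ consist of the candidates whose $K+1$ fits all exist and are bounded. The loss $L$ is still that of the full-sample estimate.

**Theorem 5.2**

*Put $\omega=\log(Mn)$ and $\tau=1/K+h\log n$. If $\tau\to0$ and $\min_{\mathcal A}L/(K\omega+p\tau^2)\to\infty$ in probability, then the minimizer $\hat\alpha$ of $\mathrm{CV}_K$ over $\mathcal A$ satisfies $L(\hat\alpha)/\min_{\mathcal A}L\to1$ in probability.*

*Proof.* Fix a small $\delta$. With probability tending to one, (3.4) holds for all groups and all candidates in $\mathcal A$, by the argument of Section 3.1.

Apply (3.2) to the outer products of the rows of an orthonormal basis of the range of $X$, with $b=h$, $\mu=\tau$ and $z=e^2\tau$. With probability tending to one,
$$\sum_{i\in V}v_i^2\le e^2\tau|v|^2\tag{5.1}$$
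for every group $V$ and every $v$ in that range.

Put $v^V=X(\theta^V-\hat\theta)$. Since $\hat\theta$ minimizes $F$ and $\rho''\ge1/\kappa$ between bounded fits,
$$F(\theta^V)-F(\hat\theta)\ge|v^V|^2/(2\kappa).$$
Since $\theta^V$ minimizes $F-\sum_{i\in V}\ell_i$, this implies
$$|v^V|^2\le2\kappa\sum_{i\in V}\{\ell_i(\theta^V)-\ell_i(\hat\theta)\}.\tag{5.2}$$

Let $Z$ be the norm of the projection of $\varepsilon$ on the span of $\eta^*$ and the columns of $X$. Then $\mathrm EZ^2\le Cp$. By convexity and (4.2),
$$\sum\{\ell_i^*-\ell_i(\hat\theta)\}\le\varepsilon'(X\hat\theta-\eta^*)\le CZ\sqrt L .$$
Write $E=|\tfrac12\mathrm{CV}_K-\sum\ell_i^*-L|$. Summing (5.2) gives
$$\sum_V|v^V|^2\le C(L+E+Z\sqrt L).$$

Now use (3.4), (5.1), and the Lipschitz property of $L_i^{1/2}$ as in the proof of (3.9). We obtain
$$E\le C\delta L+C(\tau/\delta)(L+E+Z\sqrt L)+CK\omega/\delta .$$
Eventually $\tau\le\delta^2$, and the term in $E$ on the right can be absorbed. Thus, uniformly on $\mathcal A$,
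$$E\le C\delta L+C\tau^2Z^2/\delta^3+CK\omega/\delta .$$
Since $Z^2=O_P(p)$ and $\delta$ is arbitrary, the theorem follows. ∎

If $p/\omega\to\infty$ and $h\log n\to0$, one may take $K$ of order $(p/\omega)^{1/3}$. It then suffices that the best loss dominate $p^{1/3}\omega^{2/3}+p(h\log n)^2$.

## 6. COMPARISON WITH EARLIER RESULTS

For estimates linear in the observations, optimality under squared loss is due to Shibata [14] and Li [10, 11]. Andrews [2] treated unequal variances, and Arlot [3] treated resampling penalties for heteroscedastic regressograms. Example 4.2 overlaps with this literature, which in several cases needs fewer moments and no logarithmic factors.

The closest results for nonlinear estimates are the following. Ding, Diao, Zhou and Tarokh [5] prove efficiency of a generalized TIC by expanding around the pseudo-true parameter. Flynn, Hurvich and Simonoff [6] prove efficiency of AIC for penalized generalized linear models, when the penalty is weak and the approximation error of the largest model dominates its dimension. Theorem 4.1 allows strong penalties, several continuous weights, and a balance between approximation error and variance.

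Spokoiny [16] gives finite-sample expansions of penalized likelihoods, on a neighborhood whose radius grows with the effective dimension. Theorem 2.1 removes the need for such a neighborhood. Criteria containing RIC were derived in fixed dimension by Konishi and Kitagawa [8].

The ingredients of Section 3 have precedents. The relation between cross validation and the trace goes back to Stone [17] and Shibata [15]. Lemma 3.2 and (2.2) are deletion approximations of the kind studied in [7, 21], and for high-dimensional random designs in [13, 4]. Inequality (3.4) is the usual test-sample bound, which by itself concerns estimates from a reduced sample [9]. The passage to (3.5) resembles the symmetrization of Vapnik and Chervonenkis [20]. What we add is the observation that, with a number of groups proportional to $T/\omega$, the deletion approximation and the test-sample bound hold together. This transfers the bound to TIC and RIC themselves.

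Nonconcave log likelihoods and dependent observations are not covered. Outside the three examples, regularity and the comparison $T\le C(L+\omega)$ have to be checked for the model at hand.

## 7. REFERENCES

[1] Adamczak, R., A tail inequality for suprema of unbounded empirical processes with applications to Markov chains, *Electron. J. Probab.*, Vol. 13, pp. 1000-1034, 2008.

[2] Andrews, D. W. K., Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, *J. Econometrics*, Vol. 47, pp. 359-377, 1991.

[3] Arlot, S., Model selection by resampling penalization, *Electron. J. Statist.*, Vol. 3, pp. 557-624, 2009.

[4] Bellec, P. C., Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties, arXiv:2611.21877, 2026.

[5] Ding, J., E. Diao, J. Zhou and V. Tarokh, On statistical efficiency in learning, *IEEE Trans. Inform. Theory*, Vol. 67, pp. 2488-2506, 2021.

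[6] Flynn, C. J., C. M. Hurvich and J. S. Simonoff, Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models, *J. Amer. Statist. Assoc.*, Vol. 108, pp. 1031-1043, 2013.

[7] Giordano, R., W. Stephenson, R. Liu, M. I. Jordan and T. Broderick, A Swiss army infinitesimal jackknife, in *Proc. 22nd AISTATS*, 2019.

[8] Konishi, S. and G. Kitagawa, Generalised information criteria in model selection, *Biometrika*, Vol. 83, pp. 875-890, 1996.

[9] Laan, M. J. van der, S. Dudoit and S. Keleş, Asymptotic optimality of likelihood-based cross-validation, *Stat. Appl. Genet. Mol. Biol.*, Vol. 3, Article 4, 2004.

[10] Li, K. C., Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist.*, Vol. 14, pp. 1101-1112, 1986.

[11] Li, K. C., Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set, *Ann. Statist.*, Vol. 15, pp. 958-975, 1987.

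[12] Pinelis, I., Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, Vol. 22, pp. 1679-1706, 1994.

[13] Rad, K. R. and A. Maleki, A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation, *J. Roy. Statist. Soc.*, Vol. B 82, pp. 965-996, 2020.

[14] Shibata, R., An optimal selection of regression variables, *Biometrika*, Vol. 68, pp. 45-54, 1981.

[15] Shibata, R., Statistical aspects of model selection, IIASA Working Paper WP-89-077, 1989.

[16] Spokoiny, V., Penalized maximum likelihood estimation and effective dimension, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 53, pp. 389-429, 2017.

[17] Stone, M., An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion, *J. Roy. Statist. Soc.*, Vol. B 39, pp. 44-47, 1977.

[18] Takeuchi, K., Distribution of information statistics and a criterion of model fitting, *Suri-Kagaku*, Vol. 153, pp. 12-18, (in Japanese), 1976.

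[19] Tropp, J. A., User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, Vol. 12, pp. 389-434, 2012.

[20] Vapnik, V. N. and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, Vol. 16, pp. 264-280, 1971.

[21] Wilson, A., M. Kasy and L. Mackey, Approximate cross-validation: guarantees for model assessment and selection, in *Proc. 23rd AISTATS*, 2020.
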